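# Procrustes Alignment Preserves Log-Concavity: Fast Sampling for Low-Rank Matrix Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accelerated factored gradient descent removes the rotational symmetry of $U\mapsto UU^\top$, $U\in\mathbb R^{d\times r}$, by aligning each factor with a template $U_0$. We study what this alignment does to a random factor. For every full-rank template, it sends rotation-invariant log-concave distributions to log-concave distributions, with no loss in the strong convexity modulus. We derive two sampling results. First, consider the Gibbs distribution of a restricted $\mu$-strongly convex and $L$-smooth loss whose gradient is small at a full-rank optimal factor. At low temperature and given a warm start, it can be sampled with $\widetilde O((L/\mu)\sqrt{dr})$ gradient evaluations. Neither this bound nor the temperature threshold involves the condition number of the optimal factor. Second, consider the spiked Wigner model with a rotation-invariant log-concave prior. If the top $r$ observed eigenvalues exceed about five times the edge of the noise spectrum, the posterior can be sampled in polynomial time with small total variation error, on average over the data. This holds for every rank $r\le d$.

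## 1 Introduction

Many estimation problems for a positive semidefinite matrix of rank $r$ are solved in the factored form

$$\min_{U\in\mathbb R^{d\times r}}\ \mathcal G(U):=\mathcal L(UU^\top). \tag{1.1}$$

Since $\mathcal G(UQ)=\mathcal G(U)$ for every orthogonal $Q$, the objective is in general not convex even near a minimizer. Zhou et al. (2020) overcame this by fixing a template $U_0$ and working on the convex cone

$$\Omega(U_0)=\{U\in\mathbb R^{d\times r}: U_0^\top U\succeq 0\}.$$

The Procrustes alignment $\Pi_{U_0}$, which replaces $U$ by its rotation closest to $U_0$, moves any factor into this cone. Local convexity on the cone is the basis of their accelerated algorithm.

Uncertainty quantification requires more than a minimizer. It requires samples from a distribution such as

$$\pi(U)\propto \exp(-\beta\,\mathcal G(U)), \tag{1.2}$$

which inherits the symmetry and the nonconvexity of (1.1). The remedy used in optimization does not obviously carry over. Alignment preserves function values, but it distorts volume, and for $d>r$ it is discontinuous. This leads to the following question.

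*Does Procrustes alignment convexify distributions, as it does objective functions?*

We show that it does, because the volume distortion is itself log-concave on the whole cone. Our contributions are as follows.

- We prove that alignment with any full-rank template preserves the log-concavity and strong log-concavity of rotation-invariant distributions (Theorem 4.1). Aligned Gaussian noise therefore obeys the same concentration inequality as unaligned noise (Corollary 4.2).
- We give a sampler for (1.2) that uses $\widetilde O((L/\mu)\sqrt{dr})$ gradient evaluations (Theorem 4.5). It assumes restricted strong convexity and smoothness, a small loss gradient at the optimum $U^*$, a warm start, and $\beta\mu\sigma_r^4(U^*)\gtrsim (L/\mu)^2dr$ up to logarithmic terms. The condition number of $U^*$ plays no role.
- For the exact factorization loss, we determine to within about two percent the largest spectral-norm ball around the solution on which the loss is convex on the cone (Proposition 4.7). The underlying inequality gives a polynomial-time sampler for spiked Wigner posteriors of any rank, under rotation-invariant log-concave priors, once the spikes exceed a constant multiple of the noise edge (Theorem 4.8).

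Section 2 reviews related work, Section 3 describes the algorithm, and Section 4 states the results. The proofs are in Appendices A and B.

**Notation.** We assume $1\le r\le d$. Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are in decreasing order, and $\kappa(U)=\sigma_1(U)/\sigma_r(U)$. The relation $A\succeq0$ includes symmetry. A function of $U$ is *rotation-invariant* if it is unchanged by $U\mapsto UQ$ for all $Q\in O(r)$. A density $e^{-V}$ on a Euclidean space is *$\alpha$-strongly log-concave* if $V-\frac\alpha2\|\cdot\|^2$ is convex, where $V$ may take the value $+\infty$. We write TV for total variation distance. Algorithms use exact real arithmetic and eigendecompositions.

## 2 Related Work

**Local convexity of factored objectives.** Li and Lin (2017) obtained local strong convexity by requiring an $r\times r$ submatrix of $U$ to be positive definite. Zhou et al. (2020) used $\Omega(U_0)$ instead, with a Frobenius radius of order at most $\mu\sigma_r/(L\kappa^6)$ and a modulus of order $\mu\sigma_r^2/\kappa^4$. Luo and García Trillos (2022) proved geodesic convexity on the quotient manifold within a radius of order $\sigma_r/\kappa$. Cui and Xu (2026) obtained local convexity through a regularizer. These works concern optimization and point estimation. A sampler needs a convex region that holds almost all of the probability mass, and it needs control of the volume element.

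**Sampling low-rank matrices.** The closest work is that of Moitra and Risteski (2020). They proved polynomial mixing of Langevin dynamics near the optimal orbit for matrix factorization, sensing and completion, when the inverse temperature exceeds a polynomial in the dimension, the rank and the condition number. Our thresholds are free of the condition number. They are linear in $dr$ for general losses and linear in $d$ for the spiked model. We do not treat matrix completion.

Montanari and Wu (2023) sample spiked posteriors of fixed rank with product priors, with guarantees in a normalized Wasserstein distance. Polynomial-time samplers are also known for the rank-one Bingham distribution (Ge et al., 2021) and for exponential densities on complex unitary orbits (Leake et al., 2021). We know of no earlier total variation guarantee for the real spiked model with rank proportional to $d$ at a constant signal-to-noise ratio. We borrow from Nickl and Wang (2024) the device of replacing a locally log-concave target by a globally log-concave surrogate.

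**The law of an aligned matrix.** The Jacobian that we compute is a Faddeev–Popov determinant (Faddeev and Popov, 1967). Zwanziger (1982) used the linearity of the corresponding operator to prove that the Gribov region of gauge theory is convex. For $d=r$ and $U_0=I$, the formula is the classical Jacobian associated with the symmetric square root (Olkin and Rubin, 1964). In statistics, Procrustes alignment is used to post-process posterior draws of factor loadings (Aßmann et al., 2016). Yin and Ling (2026) study the structure that appears when pure noise is aligned and averaged. Their concentration step uses the matrix Bernstein inequality and carries logarithmic factors.

## 3 The Proposed Algorithm

Fix $U_0$ of full column rank. The cone $\Omega(U_0)$ spans the subspace

$$\mathcal H=\{H\in\mathbb R^{d\times r}:U_0^\top H\text{ is symmetric}\},$$

which has dimension $p=dr-m$, where $m=r(r-1)/2$. If $U_0^\top U$ is invertible, then $\Pi_{U_0}(U)$ is the unique rotation of $U$ in $\Omega(U_0)$. Otherwise we let it be any such rotation.

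For $X\in\mathcal H$, define a self-adjoint operator on skew-symmetric $r\times r$ matrices, together with its determinant:

$$\mathcal S_X(K)=(U_0^\top X)K+K(U_0^\top X),\qquad J(X)=\det\mathcal S_X=\prod_{i<j}(s_i+s_j). \tag{3.1}$$

Here $s_1,\dots,s_r$ are the eigenvalues of $U_0^\top X$, and $J=1$ when $r=1$.

**Proposition 3.1.** Let $U$ have a rotation-invariant density $q$. Then $X=\Pi_{U_0}(U)$ has density proportional to $q(X)J(X)$ on $\Omega(U_0)$, with respect to Lebesgue measure on $\mathcal H$. If $Q$ is Haar distributed on $O(r)$ and independent of $X$, then $XQ$ has density $q$. Moreover, $\log J$ is concave on $\Omega(U_0)$, and

$$J(\theta X+(1-\theta)X')\ge\theta^mJ(X)\qquad\text{for }X,X'\in\Omega(U_0),\ \theta\in(0,1]. \tag{3.2}$$

To sample from (1.2), it therefore suffices to sample $H=X-U_0$, whose potential is

$$V(H)=\beta\,\mathcal G(U_0+H)-\log J(U_0+H).$$

We remove the effect of the condition number by giving $\mathcal H$ the Euclidean norm $|\cdot|$ defined by

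$$|H|^2:=\|U_0H^\top+HU_0^\top\|_F^2=2\|HU_0^\top\|_F^2+2\|U_0^\top H\|_F^2. \tag{3.3}$$

In the singular bases of $U_0$ this norm is an entrywise rescaling, so changing coordinates costs $O(dr^2)$ operations. Gradients and Hessians of $V$ refer to this norm.

The potential $V$ is convex only near the origin, so we modify it farther out. Let $\mu$ and $L$ be the constants in Assumption 4.3 below, and set

$$\delta=\frac{\mu\,\sigma_r^2(U_0)}{200L}.$$

Fix two $C^2$ functions on $[0,\infty)$. The cutoff $\chi$ takes values in $[0,1]$, equals $1$ on $[0,7]$, and vanishes on $[8,\infty)$. The penalty $\psi$ vanishes on $[0,5]$, satisfies $0\le\psi''\le1$, and has $\psi''=1$ on $[6,\infty)$. Let $\ell$ be the first-order Taylor polynomial of $V$ at $0$, and define

$$\widetilde V(H)=\ell(H)+\chi(|H|/\delta)\,[V(H)-\ell(H)]+C_0\beta L\delta^2\,\psi(|H|/\delta). \tag{3.4}$$

The middle term is understood to be zero for $|H|\ge8\delta$. The absolute constant $C_0$ is fixed in Lemma A.5.

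**Algorithm 1** Aligned Factored Sampler

**Require:** template $U_0$, parameters $\mu,L,\beta$, accuracy $\epsilon$.

1. Run accelerated gradient descent on $\widetilde V$ from $0$ until the gradient $g=\nabla\widetilde V(\widehat H)$ satisfies $|g|\le\epsilon\sqrt{\beta\mu}/4$.
2. Draw $H$ from the density proportional to $\exp(-\widetilde V(H)+\langle g,H\rangle)$, whose mode is $\widehat H$. Use the sampler of Altschuler and Chewi (2024) with TV error $\epsilon/2$.
3. Draw $Q$ from the Haar distribution on $O(r)$.

**Ensure:** $(U_0+H)Q$.

The algorithm never has to project onto $\Omega(U_0)$.

## 4 Main Theory

### 4.1 Alignment of Log-Concave Distributions

Our first result is global and holds for every full-rank template.

**Theorem 4.1.** Let $U_0$ have full column rank and let $\alpha\ge0$. Suppose that the density of $U$ is rotation-invariant and $\alpha$-strongly log-concave in the Frobenius norm. Then $\Pi_{U_0}(U)$ is $\alpha$-strongly log-concave on $\mathcal H$ in the Frobenius norm.

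**Corollary 4.2.** Let $G_1,\dots,G_n\in\mathbb R^{d\times r}$ be independent standard Gaussian matrices, and let $X_k=\Pi_{U_0}(G_k)$, where $U_0$ has full column rank. For every $t\ge0$ and every $f$ that is $1$-Lipschitz in the Frobenius norm,

$$\mathbb P\big(f(X_1)\ge\mathbb Ef(X_1)+t\big)\le e^{-t^2/2}.$$

Furthermore, with probability at least $1-e^{-t^2/2}$,

$$\Big\|\frac1n\sum_{k=1}^nX_k-\mathbb EX_1\Big\|_2\le\frac{\sqrt d+\sqrt r+t}{\sqrt n}.$$

These are the classical bounds for unaligned Gaussian matrices, with the same constants. Rotation invariance cannot be dropped from Theorem 4.1. For $d=r=1$, aligning $N(a,1)$ gives a density proportional to $e^{-x^2/2}\cosh(ax)$ on a half-line, which is not log-concave when $a>1$.

### 4.2 Gibbs Distributions of General Losses

**Assumption 4.3.** The loss $\mathcal L$ is $C^2$ on symmetric $d\times d$ matrices, and $0<\mu\le L$. For all positive semidefinite $M,M'$ of rank at most $r$, and all symmetric $Z$ of rank at most $2r$,

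$$\mathcal L(M')\ge\mathcal L(M)+\langle\nabla\mathcal L(M),M'-M\rangle+\tfrac\mu2\|M'-M\|_F^2,$$

$$|\langle\nabla\mathcal L(M')-\nabla\mathcal L(M),Z\rangle|\le L\|M'-M\|_F\|Z\|_F.$$

This holds for matrix sensing under the restricted isometry property of order $2r$.

**Assumption 4.4.** The objective $\mathcal G$ has a minimizer $U^*$ of full column rank, and $M^*=U^*U^{*\top}$ satisfies $\|\nabla\mathcal L(M^*)\|_2\le\mu\sigma_r^2(U^*)/5$.

Some condition of this kind is needed for local strong convexity. For example, if $\mathcal L(M)=\frac12\|M-I\|_F^2$ and $r<d$, the minimizers are not isolated even modulo rotations.

**Theorem 4.5.** Suppose that Assumptions 4.3 and 4.4 hold, that $U_0$ has full column rank, and that $\|U_0U_0^\top-M^*\|_F\le\delta$. Let $\epsilon\in(0,1)$, and suppose that

$$\beta\mu\delta^2\ge8\big[dr\log(48L/\mu)+\log(10/\epsilon)\big]. \tag{4.1}$$

Then the following statements hold.

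1. For $U\sim\pi$, the law of $\Pi_{U_0}(U)$ is within TV distance $\epsilon/5$ of a law on $\mathcal H$ that is $\beta\mu\sigma_r^2(U_0)$-strongly log-concave in the Frobenius norm.
2. The output of Algorithm 1 is within TV distance $\epsilon$ of $\pi$. The algorithm uses
$$\widetilde O\Big(\frac L\mu\sqrt{dr}\Big)$$
evaluations of $\mathcal G$ and $\nabla\mathcal G$. Each is accompanied by $O(dr^2)$ operations and one $r\times r$ eigendecomposition. Here $\widetilde O$ hides polylogarithmic factors in $d$, $L/\mu$, $\beta L\delta^2$ and $1/\epsilon$.

**Remark 4.6.** The largest singular value of $U^*$ appears nowhere in Theorem 4.5, even logarithmically. For bounded $L/\mu$, condition (4.1) reads $\beta\mu\sigma_r^4(U^*)\gtrsim dr+\log(1/\epsilon)$. The warm start is assumed rather than constructed. Up to constants, finding one is no harder than sampling, since Lemma A.3 shows that a draw from $\pi$ provides one with high probability.

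### 4.3 Spiked Posteriors of Arbitrary Rank

The factor $dr$ in (4.1) comes from measuring the convex region in a Frobenius-type norm. For the least-squares loss, convexity extends to a ball in the spectral norm.

**Proposition 4.7.** Let $Y$ be symmetric, let $F(X)=\frac14\|XX^\top-Y\|_F^2$, and let $U_0$ have full column rank. If $\|X-U_0\|_2\le\rho\,\sigma_r(U_0)$ with $\rho\le1$, then every $H\in\mathcal H$ satisfies

$$\nabla^2F(X)[H,H]\ge\Big\{\big[(1-\rho)^2-2\rho^2\big]\sigma_r^2(U_0)-\lambda_1(Y-U_0U_0^\top)\Big\}\|H\|_F^2.$$

In particular, let $Y=U_0U_0^\top$, and consider $F$ on the set $\{X\in\Omega(U_0):\|X-U_0\|_2\le\rho\,\sigma_r(U_0)\}$. It is strongly convex if $\rho<\sqrt2-1\approx0.414$, and it is not convex if $\rho>1-1/\sqrt3\approx0.423$.

We apply this to the spiked Wigner model

$$U^\natural\sim e^{-\Phi},\qquad Y=U^\natural U^{\natural\top}+\sigma W. \tag{4.2}$$

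Here $\Phi:\mathbb R^{d\times r}\to\mathbb R$ is convex and rotation-invariant. The noise is $W=(G+G^\top)/\sqrt2$, where $G$ is an independent standard Gaussian $d\times d$ matrix. Admissible priors include Gaussians whose columns are independent with a common positive definite covariance and mean zero, and the group-Laplace prior on the rows. The posterior is

$$\pi_Y(U)\propto\exp\big(-\Phi(U)-F(U)/\sigma^2\big).$$

**Theorem 4.8.** In model (4.2), let $t>0$ and $\tau=\sigma(2\sqrt d+t)$. Let $\mathcal E$ be the event that $\lambda_r(Y)\ge5\tau$ and $\lambda_{r+1}(Y)\le\tau$, with the convention $\lambda_{d+1}=0$. On $\mathcal E$, let the columns of $U_0$ be the top $r$ eigenvectors of $Y$, scaled by the square roots of their eigenvalues. Let $\nu_Y$ have density proportional to $\pi_YJ$ on

$$\mathcal K=\big\{X\in\mathcal H:\|X-U_0\|_2\le\sqrt{\lambda_r(Y)}/4\big\}.$$

Then the following statements hold for every $1\le r\le d$.

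1. On $\mathcal E$, the law $\nu_Y$ is $\lambda_r(Y)/(5\sigma^2)$-strongly log-concave in the Frobenius norm.
2. If $\bar\pi_Y$ denotes the law of $\Pi_{U_0}(U)$ for $U\sim\pi_Y$, then
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{TV}(\bar\pi_Y,\nu_Y)\big]\le2e^{-t^2/4}.$$
3. Suppose that we can evaluate $\Phi$ and know a bound $b_\Phi$ on its oscillation over $\mathcal K$. For $\epsilon\in(0,1)$, there is an algorithm whose output law $\widehat\pi_Y$ satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,\mathrm{TV}(\widehat\pi_Y,\pi_Y)\big]\le\epsilon+2e^{-t^2/4}.$$
Its running time is polynomial in $d$, $\log(2+b_\Phi+\|Y\|_2/\sigma)$ and $\log(1/\epsilon)$.

Moreover, $\mathbb P(\mathcal E^c)\le\mathbb P(\sigma_r^2(U^\natural)<6\tau)+2e^{-t^2/4}$.

**Remark 4.9.** The eigenvalues of the noise alone reach about $2\sigma\sqrt d$, so the required spike size is a constant multiple of the noise edge. For the same loss, Theorem 4.5 would require spikes of order $\sigma\sqrt{dr}$.

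As an example, let $U^\natural$ have independent $N(0,1/d)$ entries, with $r\le\gamma d$ for a fixed $\gamma<1$. Then $\sigma_r^2(U^\natural)\ge(1-\sqrt\gamma)^2/2$ except with probability $e^{-\Omega(d)}$ (Davidson and Szarek, 2001). Take $t=\sqrt d$. Whenever $\sigma\sqrt d\le(1-\sqrt\gamma)^2/36$, the sampler has expected TV error at most $\epsilon+e^{-\Omega(d)}$.

## 5 Conclusion

The cone $\Omega(U_0)$ was introduced to make a factored objective locally convex. We showed that its volume element is log-concave as well, so that it reduces low-rank sampling problems to log-concave ones, under conditions that do not involve the condition number of the factor. Two cases are not covered: spikes close to the noise edge, and priors that are not rotation-invariant.

## A Proof of Main Results

Throughout the appendices we write $\lambda_0=\sigma_r^2(U_0)$. We use the following observation twice. If $X\in\mathcal H$ and $\|X-U_0\|_2\le\rho\sqrt{\lambda_0}$, then $|v^\top U_0^\top(X-U_0)v|\le\rho\|U_0v\|_2^2$ for all $v$. Hence

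$$(1-\rho)U_0^\top U_0\preceq U_0^\top X\preceq(1+\rho)U_0^\top U_0. \tag{A.1}$$

### A.1 Proof of Proposition 3.1

*Proof of Proposition 3.1.* Let $\Omega^\circ=\{X:U_0^\top X\succ0\}$. By uniqueness of the polar decomposition, the map $(X,Q)\mapsto XQ$ is a bijection from $\Omega^\circ\times O(r)$ onto $\{U:\det(U_0^\top U)\ne0\}$. The latter set has full Lebesgue measure.

A tangent vector at $(X,Q)$ has the form $(H,KQ)$, with $H\in\mathcal H$ and $K$ skew-symmetric. The differential sends it to $(H+XK)Q$. Right multiplication by $Q$ is an isometry, and $(H,K)\mapsto H+XK$ is block triangular with respect to $\mathcal H\oplus\mathcal H^\perp$. The Jacobian is therefore the absolute determinant of $K\mapsto P_{\mathcal H^\perp}(XK)$.

Consider $\Theta(Z)=U_0^\top Z-Z^\top U_0$. It has kernel $\mathcal H$ and maps onto the skew-symmetric matrices. Its restriction to $\mathcal H^\perp$ is thus an isomorphism that does not depend on $(X,Q)$. We have

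$$\Theta\big(P_{\mathcal H^\perp}(XK)\big)=\Theta(XK)=U_0^\top XK+KX^\top U_0=\mathcal S_X(K),$$

where the last equality uses the symmetry of $U_0^\top X$. So the Jacobian is a constant multiple of $J(X)$. In an eigenbasis of $U_0^\top X$, the operator $\mathcal S_X$ multiplies $K_{ij}$ by $s_i+s_j$, which confirms (3.1).

Since $q(XQ)=q(X)$, the joint density of $(X,Q)$ with respect to Lebesgue measure times Haar measure is proportional to $q(X)J(X)$. This proves both distributional claims.

Finally, $X\mapsto\mathcal S_X$ is linear, and $\mathcal S_X\succeq0$ on $\Omega(U_0)$. Concavity of $\log\det$ gives concavity of $\log J$. Inequality (3.2) follows from $\mathcal S_{\theta X+(1-\theta)X'}\succeq\theta\mathcal S_X\succeq0$. □

### A.2 Proofs of Theorem 4.1 and Corollary 4.2

We use the following standard facts.

**Lemma A.1** (Bobkov and Ledoux, 2000; Hargé, 2004)**.** Let $X\sim\nu$, where $\nu$ is $\alpha$-strongly log-concave on a Euclidean space and $\alpha>0$.

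1. For every smooth density $\nu'$, we have $\mathrm{KL}(\nu'\|\nu)\le\frac1{2\alpha}\mathbb E_{\nu'}\|\nabla\log(\nu'/\nu)\|^2$.
2. For every $1$-Lipschitz $f$, we have $\mathbb P(f(X)\ge\mathbb Ef(X)+t)\le e^{-\alpha t^2/2}$.
3. For every convex $f$, we have $\mathbb Ef(X-\mathbb EX)\le\mathbb Ef(Z)$, where $Z\sim N(0,I/\alpha)$.

*Proof of Theorem 4.1.* Write the density of $U$ as $e^{-\Phi}$. By Proposition 3.1, up to an additive constant, the aligned potential equals $\Phi-\log J$ on the convex set $\Omega(U_0)$ and $+\infty$ elsewhere in $\mathcal H$. Both $\Phi-\frac\alpha2\|\cdot\|_F^2$ and $-\log J$ are convex on that set. □

*Proof of Corollary 4.2.* The first claim follows from Theorem 4.1 and Lemma A.1. For the second, note that $(X_1,\dots,X_n)$ is $1$-strongly log-concave on $\mathcal H^n$. Therefore

$$\mathbb E\Big\|\frac1n\sum_kX_k-\mathbb EX_1\Big\|_2\le\frac{\mathbb E\|P_{\mathcal H}G_1\|_2}{\sqrt n}\le\frac{\mathbb E\|G_1\|_2}{\sqrt n}\le\frac{\sqrt d+\sqrt r}{\sqrt n}.$$

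The first inequality is part 3 of Lemma A.1. The second is Jensen's inequality, since $P_{\mathcal H}G_1=\mathbb E[G_1\mid P_{\mathcal H}G_1]$. The third is the standard Gaussian bound (Davidson and Szarek, 2001). The norm on the left is an $n^{-1/2}$-Lipschitz function on $\mathcal H^n$, so part 2 of Lemma A.1 gives the tail bound. □

### A.3 Proof of Theorem 4.5

We begin with two known inequalities on the cone.

**Lemma A.2** (Tu et al., 2016; Ge et al., 2017)**.** Let $U$ have full column rank, let $X\in\Omega(U)$, and put $\Delta=X-U$ and $R=XX^\top-UU^\top$. Then

$$\|\Delta\Delta^\top\|_F\le\sqrt2\,\|R\|_F,\qquad 0.8\,\sigma_r^2(U)\|\Delta\|_F^2\le\|R\|_F^2.$$

The next lemma locates the mass of $\pi$. Its proof uses (3.2) on the entire cone.

**Lemma A.3.** Under Assumptions 4.3 and 4.4, for all $\beta,s>0$,

$$\pi\big(\|UU^\top-M^*\|_F>s\big)\le(48L/\mu)^{dr/2}e^{-\beta\mu s^2/8}.$$

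The next two lemmas control the true potential and its surrogate.

**Lemma A.4.** Under the hypotheses of Theorem 4.5, let $\Delta\in\mathcal H$ with $|\Delta|\le10\delta$. Then $U_0+\Delta\in\Omega^\circ$ and, with respect to $|\cdot|$,

$$\tfrac12\beta\mu I\preceq\nabla^2V(\Delta)\preceq2\beta LI,\qquad|\nabla\log J(U_0+\Delta)|\le r^{3/2}/\lambda_0.$$

**Lemma A.5.** There are absolute constants $C_0$ and $C$ such that, under the hypotheses of Theorem 4.5, $\widetilde V$ is $C^2$ and satisfies $\frac12\beta\mu I\preceq\nabla^2\widetilde V\preceq C\beta LI$ on $\mathcal H$.

Finally, we state the guarantee for the sampler in step 2.

**Lemma A.6** (Altschuler and Chewi, 2024)**.** Let $f$ be $C^2$ on $\mathbb R^p$, with $0\prec aI\preceq\nabla^2f\preceq bI$ and a known minimizer. One can sample from the density proportional to $e^{-f}$, with TV error $\epsilon$, using $(b/a)\sqrt p\cdot\mathrm{polylog}(p,b/a,1/\epsilon)$ evaluations of $f$ and $\nabla f$.

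*Proof of Theorem 4.5.* Let $\nu$ be the law of $\Pi_{U_0}(U)-U_0$ for $U\sim\pi$, and let $\widetilde\nu\propto e^{-\widetilde V}$. Put $\mathcal B=\{H\in\mathcal H:|H|\le5\delta\}$ and $\alpha=\beta\mu/2$. We show that both laws are concentrated on $\mathcal B$.

For $X\in\Omega(U_0)$ and $\Delta=X-U_0$, Lemma A.2 gives

$$|\Delta|=\|XX^\top-U_0U_0^\top-\Delta\Delta^\top\|_F\le(1+\sqrt2)\|XX^\top-U_0U_0^\top\|_F. \tag{A.2}$$

Hence $\|XX^\top-M^*\|_F\le\delta$ implies $|\Delta|\le2(1+\sqrt2)\delta\le5\delta$. Lemma A.3 and (4.1) then yield $\nu(\mathcal B^c)\le\epsilon/10$.

Next, let $H^\star=\Pi_{U_0}(U^*)-U_0$. By (A.2), $|H^\star|\le2.5\delta$. Near $H^\star$ we have $\widetilde V=V$, and $\nabla\mathcal G(U_0+H^\star)=0$. The minimizer $\widetilde H$ of $\widetilde V$ therefore satisfies

$$|\widetilde H-H^\star|\le\frac{|\nabla\widetilde V(H^\star)|}{\alpha}\le\frac{r^{3/2}}{\alpha\lambda_0}\le\frac\delta2.$$

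The first inequality uses Lemma A.5 and the second uses Lemma A.4. The third uses $\lambda_0\ge200\delta$ and $\alpha\delta^2\ge4[dr+\log(10/\epsilon)]$, which follows from (4.1). Thus $|\widetilde H|\le3\delta$.

Strong convexity and integration by parts give

$$\alpha\,\mathbb E_{\widetilde\nu}|H-\widetilde H|^2\le\mathbb E_{\widetilde\nu}\langle\nabla\widetilde V(H),H-\widetilde H\rangle=p.$$

So $\mathbb E_{\widetilde\nu}|H|\le3\delta+\sqrt{p/\alpha}\le4\delta$, and Lemma A.1 yields $\widetilde\nu(\mathcal B^c)\le e^{-\alpha\delta^2/2}\le\epsilon/10$.

On $\mathcal B$ we have $\widetilde V=V$. By Proposition 3.1, the laws $\nu$ and $\widetilde\nu$ agree after conditioning on $\mathcal B$, and so $\mathrm{TV}(\nu,\widetilde\nu)\le\epsilon/5$. Since $|H|^2\ge2\lambda_0\|H\|_F^2$ by (3.3), statement 1 follows from Lemma A.5.

For statement 2, let $\nu'$ be the target in step 2 of Algorithm 1. Lemma A.1 and Pinsker's inequality give

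$$\mathrm{TV}(\nu',\widetilde\nu)\le\frac{|g|}{2\sqrt\alpha}\le\frac\epsilon5.$$

The sampled $H$ is therefore within TV distance $\epsilon/2+\epsilon/5+\epsilon/5<\epsilon$ of $\nu$. By Proposition 3.1, the output is within TV distance $\epsilon$ of $\pi$.

By Lemma A.5, $\widetilde V$ has condition number $O(L/\mu)$. Step 1 starts within $3\delta$ of the minimizer and takes $\widetilde O(\sqrt{L/\mu})$ evaluations. Step 2 takes $\widetilde O((L/\mu)\sqrt p)$ evaluations by Lemma A.6. By (3.1), both $\log J$ and its gradient are obtained from one eigendecomposition of $U_0^\top X$. □

### A.4 Proof of Proposition 4.7

*Proof of Proposition 4.7.* Put $E=Y-U_0U_0^\top$, $T=H^\top U_0$, $P=H^\top(X-U_0)$ and $P_s=(P+P^\top)/2$. Then $T$ is symmetric and $H^\top X=T+P$. We have

$$\begin{aligned}
\nabla^2F(X)[H,H]&=\tfrac12\|XH^\top+HX^\top\|_F^2+\langle XX^\top-Y,HH^\top\rangle\\
&=\|XH^\top\|_F^2+\operatorname{tr}\big[(T+P)^2\big]+\|T+P\|_F^2-\|T\|_F^2-\langle E,HH^\top\rangle\\
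&=\|XH^\top\|_F^2+2\|T+P_s\|_F^2-\|T\|_F^2-\langle E,HH^\top\rangle\\
&=\|XH^\top\|_F^2+\|T+2P_s\|_F^2-2\|P_s\|_F^2-\langle E,HH^\top\rangle.
\end{aligned}$$

The third equality uses the identity $\operatorname{tr}(A^2)+\|A\|_F^2=\frac12\|A+A^\top\|_F^2$. In the last line, $T$ appears only inside a square with a positive sign, which is why $\sigma_1(U_0)$ drops out. The stated bound follows from

$$\|XH^\top\|_F^2\ge(1-\rho)^2\lambda_0\|H\|_F^2,\qquad\|P_s\|_F^2\le\rho^2\lambda_0\|H\|_F^2,\qquad\langle E,HH^\top\rangle\le\lambda_1(E)\|H\|_F^2.$$

Now let $E=0$. The coefficient $(1-\rho)^2-2\rho^2$ is positive for $\rho<\sqrt2-1$. For the converse, let $a$ and $b$ be left and right singular vectors of $U_0$ for the singular value $\sqrt{\lambda_0}$. The matrix $X_s=U_0+(s-\sqrt{\lambda_0})ab^\top$ lies in $\Omega(U_0)$ for $s\ge0$, and $F(X_s)=\frac14(s^2-\lambda_0)^2$. The second derivative in $s$ is $3s^2-\lambda_0$, which is negative for $s<\sqrt{\lambda_0/3}$. □

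### A.5 Proof of Theorem 4.8

We need a spectral-norm perturbation bound for alignment that does not involve the condition number.

**Lemma A.7.** Let $U_0$ be constructed from $Y$ as in Theorem 4.8, so that $\lambda_0=\lambda_r(Y)>0$. If $\|UU^\top-Y\|_2\le\lambda_0/5$, then $\|\Pi_{U_0}(U)-U_0\|_2\le\sqrt{\lambda_0}/4$.

We also use the general log-concave sampler of Lovász and Vempala (2006). It is started from an approximate minimizer of the potential, which the ellipsoid method supplies (Grötschel et al., 1988).

**Lemma A.8** (Lovász and Vempala, 2006)**.** Let $\mathcal K\subset\mathbb R^p$ be a convex body with a membership oracle, lying between known concentric balls of radii $a$ and $a'$. Let $f$ be convex on $\mathcal K$, with an evaluation oracle and a known bound $b$ on its oscillation. One can sample from the density proportional to $e^{-f}\mathbf 1_{\mathcal K}$, with TV error $\epsilon$, in time polynomial in $p$, $a'/a$, $\log(2+b)$ and $\log(1/\epsilon)$.

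*Proof of Theorem 4.8.* The standard bound on the noise (Davidson and Szarek, 2001) is

$$\mathbb P(\sigma\|W\|_2>\tau)\le2e^{-t^2/4}. \tag{A.3}$$

If $\sigma\|W\|_2\le\tau$ and $\sigma_r^2(U^\natural)\ge6\tau$, then $\mathcal E$ holds by Weyl's inequality. This proves the bound on $\mathbb P(\mathcal E^c)$. We now prove the three statements in order.

- By (A.1), the convex set $\mathcal K$ lies in $\Omega^\circ$. On $\mathcal E$ we have $\lambda_1(Y-U_0U_0^\top)\le\tau\le\lambda_0/5$. Proposition 4.7 with $\rho=1/4$ shows that $F$ is strongly convex on $\mathcal K$, with modulus $(7/16-1/5)\lambda_0\ge\lambda_0/5$. Since $\Phi$ and $-\log J$ are convex, statement 1 follows.

- The posterior is rotation-invariant. By Proposition 3.1, $\nu_Y$ is therefore $\bar\pi_Y$ conditioned on $\mathcal K$. On $\mathcal E$, Lemma A.7 gives
$$\mathrm{TV}(\bar\pi_Y,\nu_Y)=\bar\pi_Y(\mathcal K^c)\le\pi_Y\big(\|UU^\top-Y\|_2>\tau\big).$$
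If $U$ is drawn from $\pi_Y$, then $(U,Y)$ has the same law as $(U^\natural,Y)$. The expectation of the right-hand side thus equals $\mathbb P(\sigma\|W\|_2>\tau)$, and (A.3) proves statement 2.

- The set $\mathcal K$ lies between the Frobenius balls in $\mathcal H$ with center $U_0$ and radii $\sqrt{\lambda_0}/4$ and $\sqrt{r\lambda_0}/4$. On $\mathcal K$ we have $\|X\|_2^2\le2\|Y\|_2$, so $0\le F\le\frac94d\|Y\|_2^2$. By (A.1) and (3.1), the oscillation of $\log J$ on $\mathcal K$ is at most $m\log(5/3)$. Lemma A.8 therefore samples $X$ from $\nu_Y$, with TV error $\epsilon$, in the stated time. We output $XQ$, where $Q$ is Haar distributed. Proposition 3.1 and statement 2 give statement 3. □

## B Proofs of Lemmas in Appendix A

### B.1 Proof of Lemma A.3

*Proof of Lemma A.3.* In this proof we align with $U^*$, and $J$ is defined using that template. For $X\in\Omega(U^*)$, write $\Delta=X-U^*$, $R=XX^\top-M^*$ and $f(X)=\mathcal G(X)-\mathcal G(U^*)$.

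Stationarity gives $\nabla\mathcal L(M^*)U^*=0$. Hence

$$|\langle\nabla\mathcal L(M^*),R\rangle|=|\langle\nabla\mathcal L(M^*),\Delta\Delta^\top\rangle|\le\frac{\mu\sigma_r^2(U^*)}5\|\Delta\|_F^2\le\frac\mu4\|R\|_F^2,$$

where we used Assumption 4.4 and then Lemma A.2. Applying the first inequality of Assumption 4.3 in both directions gives

$$\langle\nabla\mathcal L(M^*),R\rangle+\tfrac\mu2\|R\|_F^2\le f(X)\le\langle\nabla\mathcal L(XX^\top),R\rangle-\tfrac\mu2\|R\|_F^2.$$

Together with the second inequality of Assumption 4.3, these bounds imply

$$\tfrac\mu4\|R\|_F^2\le f(X)\le L\|R\|_F^2. \tag{B.1}$$

In particular, $e^{-\beta\mathcal G}$ is integrable.

We now contract the cone toward $U^*$. Let $\theta=\sqrt{\mu/(48L)}$ and $X_\theta=U^*+\theta\Delta\in\Omega(U^*)$. Then

$$X_\theta X_\theta^\top-M^*=\theta R-\theta(1-\theta)\Delta\Delta^\top.$$

By Lemma A.2, this matrix has squared Frobenius norm at most $(1+\sqrt2)^2\theta^2\|R\|_F^2\le6\theta^2\|R\|_F^2$. So (B.1) gives

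$$f(X_\theta)\le\tfrac\mu8\|R\|_F^2\le f(X)-\tfrac\mu8\|R\|_F^2.$$

With all integrals taken within $\Omega(U^*)$, we obtain

$$\begin{aligned}
\int_{\|R\|_F>s}e^{-\beta f(X)}J(X)\,dX&\le e^{-\beta\mu s^2/8}\,\theta^{-m}\int e^{-\beta f(X_\theta)}J(X_\theta)\,dX\\
&\le e^{-\beta\mu s^2/8}\,\theta^{-m-p}\int e^{-\beta f(X)}J(X)\,dX.
\end{aligned}$$

The first inequality uses (3.2). The second uses the change of variables $X\mapsto X_\theta$, which maps the cone into itself. Since $m+p=dr$, Proposition 3.1 gives the claim. □

### B.2 Proof of Lemma A.4

*Proof of Lemma A.4.* Let $X=U_0+\Delta$. By (3.3) and $\delta\le\lambda_0/200$,

$$\|\Delta\|_F^2\le\frac{100\delta^2}{2\lambda_0}\le\frac\delta4\le\frac{\lambda_0}{800}. \tag{B.2}$$

By (A.1), $U_0^\top X\succeq\frac12\lambda_0I$. Thus $X\in\Omega^\circ$ and $\mathcal S_X\succeq\lambda_0I$.

We first bound the Hessian of $\mathcal G$. We have

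$$\|XX^\top-M^*\|_F\le|\Delta|+\|\Delta\|_F^2+\delta\le12\delta.$$

Weyl's inequality gives $\sigma_r^2(U^*)\le\lambda_0+\delta\le1.005\lambda_0$. Assumption 4.4, and Assumption 4.3 with $Z$ of rank one, then yield

$$\|\nabla\mathcal L(XX^\top)\|_2\le0.201\mu\lambda_0+12L\delta\le0.27\mu\lambda_0. \tag{B.3}$$

Fix $H\in\mathcal H$ and put $Z=XH^\top+HX^\top$. Then

$$\nabla^2\mathcal G(X)[H,H]=\nabla^2\mathcal L(XX^\top)[Z,Z]+2\langle\nabla\mathcal L(XX^\top),HH^\top\rangle.$$

Apply Assumption 4.3 with $M=XX^\top$ and $M'=(X+sH)(X+sH)^\top$, and let $s\to0$. This places the first term between $\mu\|Z\|_F^2$ and $L\|Z\|_F^2$. Since $\|H\|_F^2\le|H|^2/(2\lambda_0)$, inequality (B.2) gives

$$\big|\|Z\|_F-|H|\big|\le2\|\Delta\|_F\|H\|_F\le0.05|H|.$$

By (B.3), the second term has absolute value at most $0.27\mu|H|^2$. Therefore

$$\tfrac12\mu|H|^2\le\nabla^2\mathcal G(X)[H,H]\le1.4L|H|^2. \tag{B.4}$$

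We next bound the derivatives of $\log J$. Let $h_1,\dots,h_r$ be the eigenvalues of $U_0^\top H$. The Hilbert–Schmidt norm of $\mathcal S_H$ satisfies

$$\|\mathcal S_H\|_{\mathrm{HS}}^2=\sum_{i<j}(h_i+h_j)^2\le2r\|U_0^\top H\|_F^2\le r|H|^2.$$

The first derivative of $\log J$ along $H$ is $\operatorname{tr}(\mathcal S_X^{-1}\mathcal S_H)$. Its absolute value is at most $\sqrt{mr}\,|H|/\lambda_0$, which gives the gradient bound. The second derivative of $-\log J$ along $H$ satisfies

$$0\le\big\|\mathcal S_X^{-1/2}\mathcal S_H\mathcal S_X^{-1/2}\big\|_{\mathrm{HS}}^2\le\frac{r|H|^2}{\lambda_0^2}\le\tfrac12\beta\mu|H|^2,$$

where the last inequality follows from (4.1) and $\delta\le\lambda_0$. Adding $\beta$ times (B.4) proves the Hessian bounds. □

### B.3 Proof of Lemma A.5

*Proof of Lemma A.5.* Put $s=|H|/\delta$. The Hessian of $\delta^2\psi(|H|/\delta)$ has eigenvalue $\psi''(s)$ in the radial direction and $\psi'(s)/s$ in the other directions. These numbers lie in $[0,1]$ for all $s$, and in $[1/7,1]$ for $s\ge7$.

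For $s\le8$, Lemma A.4 and Taylor's theorem give

$$|V-\ell|\le64\beta L\delta^2,\qquad|\nabla(V-\ell)|\le16\beta L\delta,\qquad\|\nabla^2(V-\ell)\|\le2\beta L.$$

The gradient and Hessian of $\chi(|H|/\delta)$ are bounded by absolute constants times $\delta^{-1}$ and $\delta^{-2}$, respectively. By the product rule, the middle term of (3.4) is $C^2$ on $\mathcal H$, and its Hessian has norm at most $C_1\beta L$ for an absolute constant $C_1$.

Take $C_0=7(C_1+1)$. For $s\le7$, the function $\widetilde V$ is $V$ plus a convex function, so $\nabla^2\widetilde V\succeq\frac12\beta\mu I$. For $s\ge7$, we have $\nabla^2\widetilde V\succeq(C_0/7-C_1)\beta LI=\beta LI$. The upper bound holds everywhere with $C=C_0+C_1$. □

### B.4 Proof of Lemma A.7

*Proof of Lemma A.7.* Work in an eigenbasis of $Y$. Then $U_0=\binom D0$, where $D$ is diagonal and $D\succeq\sqrt{\lambda_0}\,I$. Write $\Pi_{U_0}(U)=\binom{X_1}{X_2}$. The blocks of $UU^\top-Y$ give

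$$X_1X_1^\top=D^2+R,\qquad\|R\|_2\le\lambda_0/5,\qquad\|X_2X_1^\top\|_2\le\lambda_0/5.$$

Thus $\sigma_r^2(X_1)\ge4\lambda_0/5$, and so

$$\|X_2\|_2^2\le\lambda_0/20. \tag{B.5}$$

Since $DX_1\succeq0$, we have $DX_1=(D(D^2+R)D)^{1/2}$. For $s\in[0,1]$, define

$$\Delta_s=D^{-1}\big(D(D^2+sR)D\big)^{1/2}-D.$$

This is a continuous path from $0$ to $X_1-D$. The matrix $T_s=D\Delta_s$ is symmetric, and $(D+\Delta_s)(D+\Delta_s)^\top=D^2+sR$. Expanding the last identity gives

$$DT_sD^{-1}+D^{-1}T_sD=B_s,\qquad B_s:=sR-\Delta_s\Delta_s^\top.$$

Solving entrywise, we obtain

$$T_s=\int_0^\infty De^{-uD^2}B_s\,e^{-uD^2}D\,du.$$

Since $B_s$ is symmetric and $\int_0^\infty D^2e^{-2uD^2}du=I/2$, it follows that $\|T_s\|_2\le\|B_s\|_2/2$.

Put $x_s=\|\Delta_s\|_2/\sqrt{\lambda_0}$. Then $x_s\le\|T_s\|_2/\lambda_0$, and hence $2x_s\le1/5+x_s^2$. This inequality excludes the open interval with endpoints $1\pm\sqrt{4/5}$. Since $x_0=0$ and $x_s$ is continuous, $x_1\le1-\sqrt{4/5}$. Combining this with (B.5) gives

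$$\|\Pi_{U_0}(U)-U_0\|_2^2\le\Big[\big(1-\sqrt{4/5}\big)^2+\tfrac1{20}\Big]\lambda_0<\frac{\lambda_0}{16}.\qquad\square$$
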